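\documentclass[conference,10pt,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\CI}{\mathcal{C}_I}
\newcommand{\CO}{\mathcal{C}_O}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cco}{\overline{\mathrm{co}}}

\begin{document}

\title{A Time-Sharing Proof of Sufficient Conditions for the
Tightness of Shannon's Two-Way Channel Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weng, Song, Alajaji, and Linder proved that Shannon's inner and outer
bounds agree for a finite-alphabet memoryless two-way channel if one
direction has an input distribution that is optimal in every state and
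the mutual information of the other direction does not depend on the
state. We prove this theorem with a single inequality, by using one
user's input as a time-sharing variable. The earlier proof rests on the
concavity of mutual information, whereas ours remains valid when the
per-state mutual informations are replaced by arbitrary non-negative
functions. The same inequality gives the other three sufficient
conditions of these authors.
\end{abstract}

\section{Introduction}
In a two-way channel (TWC), each of two users sends and receives at the
same time, and may choose each input in view of the outputs seen so far.
Shannon \cite{Shannon} placed the capacity region of a discrete
memoryless TWC between an inner bound, generated by independent inputs,
and an outer bound, generated by arbitrary joint inputs. When the bounds
agree, they give the capacity region and show that adaptation does not
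enlarge it.

Conditions for agreement were found by Shannon \cite{Shannon} and by
Chaaban, Varshney, and Alouini \cite{CVA}; see also \cite{Seo}. Weng,
Song, Alajaji, and Linder \cite{WSAL18} gave four more by treating each
direction as a one-way channel whose state is the receiver's own input.
Their main result \cite[Theorem~1]{WSAL18} assumes a common optimal
input distribution in one direction and state-independent mutual
information in the other. Its proof shows that every joint input is
dominated by \emph{one} product input, and the key step is Jensen's
inequality for mutual information. The journal version
\cite[Theorem~1]{WSAL19} and a later quantitative extension
\cite[Lemma~1]{WAL20} argue in the same way, and we know of no simpler
published proof.

In this paper, that step is removed. The inner bound is convex by
definition, so domination by a \emph{mixture} of product inputs is
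enough. The joint input itself supplies such a mixture: we time-share
according to the value of user~1's input. One of the two rates is then
reproduced exactly and needs no estimate. The other is handled by the
common optimal input, as in \cite{WSAL18}.

Time-sharing is of course already in \cite{Shannon}, and it underlies
the description in \cite{WAL19} of the capacity region of generalized
push-to-talk channels as the convex hull of at most four points. Our
contribution is the choice of the time-sharing variable, together with
the observation that this choice makes concavity unnecessary.

Section~II fixes the notation. Section~III proves the main theorem and
then the other three conditions of \cite{WSAL18}. Section~IV compares the
two proofs and gives examples, and Section~V concludes.

\section{Preliminaries}
Throughout, a TWC is a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$ in which
user~$j$ sends $X_j\in\cX_j$ and receives $Y_j\in\cY_j$, and all four
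alphabets are finite. We write $\cP(\cX)$ for the set of distributions
on $\cX$. The letters $a$, $b$, $p$, $q$, and $P$ range over $\cX_1$,
$\cX_2$, $\cP(\cX_1)$, $\cP(\cX_2)$, and $\cP(\cX_1\times\cX_2)$,
respectively. The point mass at $a$ is $\delta_a$. Logarithms are to
base~2, and pairs are compared coordinatewise.

Let $\mathcal{I}(P_X,P_{Y|X})$ be the mutual information across the
channel $P_{Y|X}$ with input distribution $P_X$. The per-state mutual
informations of the two directions are
\begin{align*}
f_b(p)&\triangleq\mathcal{I}(p,P_{Y_2|X_1,X_2=b}),\\
g_a(q)&\triangleq\mathcal{I}(q,P_{Y_1|X_1=a,X_2}).
\end{align*}
A joint input $P$ has marginals $P_{X_1}$, $P_{X_2}$ and conditionals
\[
p_b\triangleq P_{X_1|X_2=b},\qquad q_a\triangleq P_{X_2|X_1=a},
\]
the latter being chosen arbitrarily at symbols of probability zero. By
the definition of conditional mutual information, its rate pair
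$\br(P)\triangleq(I(X_1;Y_2|X_2),I(X_2;Y_1|X_1))$ is
\begin{equation}\label{eq:r}
\br(P)=\Big(\sum_b P_{X_2}(b)f_b(p_b),\ \sum_a P_{X_1}(a)g_a(q_a)\Big).
\end{equation}
For a product input this reads
\begin{equation}\label{eq:prod}
\br(p\times q)=\Big(\sum_b q(b)f_b(p),\ \sum_a p(a)g_a(q)\Big).
\end{equation}
Let $\cR(P)$ be the rectangle of pairs between $(0,0)$ and $\br(P)$.
Shannon's inner and outer bounds are the closed convex hulls
\[
\CI\triangleq\cco\Big(\bigcup_{p,q}\cR(p\times q)\Big),\qquad
\CO\triangleq\cco\Big(\bigcup_{P}\cR(P)\Big).
\]
The capacity region $\mathcal{C}$ satisfies
$\CI\subseteq\mathcal{C}\subseteq\CO$ \cite{Shannon}. We use this fact
only to interpret the results.

Multiplying the two coordinates by factors in $[0,1]$ is a linear map
that sends each rectangle into itself, and hence sends $\CI$ into itself.
So $\CI$ contains every non-negative pair lying below one of its points.
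Since $\CI$ is a closed convex subset of $\CO$, \emph{to prove $\CI=\CO$
it suffices to bound each $\br(P)$ from above by a point of $\CI$}.

\section{Proofs of the Tightness Conditions}
We begin with the main theorem. Here and below, the two users may be
interchanged, and maximizers need not be unique.

\begin{theorem}[{\cite[Theorem~1]{WSAL18}}]\label{thm:main}
A TWC with the following two properties has $\CI=\CO$:
\begin{itemize}
\item[(i)] Some $p^*\in\cP(\cX_1)$ maximizes $f_b$ for every
$b\in\cX_2$.
\item[(ii)] For each $q\in\cP(\cX_2)$, the value $g_a(q)$ is the same for
all $a\in\cX_1$.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
For every joint input $P$,
\begin{align}
\br(P)&\le\Big(\sum_b P_{X_2}(b)f_b(p^*),\ \sum_a P_{X_1}(a)g_a(q_a)\Big)
\nonumber\\
&=\sum_a P_{X_1}(a)\,\br(p^*\times q_a)\ \in\ \CI.\label{eq:main}
\end{align}
The inequality is (i). The equality follows from \eqref{eq:prod}, using
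$\sum_aP_{X_1}(a)q_a=P_{X_2}$ in the first coordinate and (ii) in the
second. The last sum lies in $\CI$ because $\CI$ is convex.
\end{IEEEproof}

In words, for a fraction $P_{X_1}(a)$ of the time, user~2 behaves as if
user~1 had sent $a$, while user~1 actually draws its input from $p^*$.
By (ii), user~2's rate is unaffected by this substitution. By (i),
user~1's rate cannot decrease.

\begin{remark}
Only inputs of the form $p^*\times q$ occur in \eqref{eq:main}. Under
(i) and (ii), the proof therefore also gives the formula
$\mathcal{C}=\cco\big(\bigcup_q\cR(p^*\times q)\big)$ of
\cite{WSAL19}.
\end{remark}

The proof of the main theorem is now complete. To reach the remaining
conditions, we record what \eqref{eq:main} becomes when nothing is
assumed about the channel. Put
\[
c_b\triangleq\max_p f_b(p),\qquad
\bv_a(q)\triangleq\Big(\sum_b q(b)c_b,\ g_a(q)\Big).
\]

\begin{theorem}\label{thm:general}
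For every TWC and every joint input $P$,
\begin{equation}\label{eq:general}
\br(P)\le\sum_aP_{X_1}(a)\,\bv_a(q_a).
\end{equation}
Consequently, if $\bv_a(q)\in\CI$ for all $a$ and $q$, then $\CI=\CO$.
\end{theorem}
\begin{IEEEproof}
The right side of \eqref{eq:general} is \eqref{eq:r} with each
$f_b(p_b)$ raised to $c_b$. If every $\bv_a(q)$ lies in the convex set
$\CI$, then so does this right side.
\end{IEEEproof}

\begin{corollary}[{\cite[Theorem~2]{WSAL18}}]\label{cor:entropy}
A TWC has $\CI=\CO$ if for every joint input $P$ there is a distribution
$p^*$, possibly depending on $P$, such that:
\begin{itemize}
\item[(i)] $p^*$ maximizes $f_b$ for every $b\in\cX_2$.
\item[(ii)] $H(Y_1|X_1,X_2)$ has the same value under all joint inputs
with second marginal $P_{X_2}$, and $H(Y_1|X_1)$ is at least as large
under $p^*\times P_{X_2}$ as under $P$.
\end{itemize}
It is even enough to assume this for inputs $P=\delta_a\times q$.
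\end{corollary}
\begin{IEEEproof}
Take the $p^*$ that belongs to $\delta_a\times q$. Under
$\delta_a\times q$, the difference $H(Y_1|X_1)-H(Y_1|X_1,X_2)$ equals
$g_a(q)$. By (ii), this difference is at least $g_a(q)$ under
$p^*\times q$, where it is the second coordinate of $\br(p^*\times q)$.
By (i), the first coordinate is $\sum_bq(b)c_b$. Hence
$\bv_a(q)\le\br(p^*\times q)$, and Theorem~\ref{thm:general} applies.
\end{IEEEproof}

As observed in \cite{WSAL18}, the last two conditions are special cases
of the first.

\begin{corollary}[{\cite[Theorems~3 and~4]{WSAL18}}]\label{cor:sym}
A TWC has $\CI=\CO$ in each of the following cases:
\begin{itemize}
\item[(a)] The functions $f_b$, $b\in\cX_2$, are all equal, and so are
the functions $g_a$, $a\in\cX_1$.
\item[(b)] The channels $P_{Y_2|X_1,X_2=b}$, $b\in\cX_2$, differ only by
permutations of their outputs, and so do the channels
$P_{Y_1|X_1=a,X_2}$, $a\in\cX_1$.
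\end{itemize}
\end{corollary}
\begin{IEEEproof}
Renaming outputs does not change mutual information, so (b) implies (a).
Under (a), a maximizer of one $f_b$ maximizes them all, and
Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\section{Discussion and Examples}
\subsection{Comparison with the Earlier Proof}
The proof of Theorem~\ref{thm:main} in \cite{WSAL18,WSAL19} establishes
that
\begin{equation}\label{eq:old}
\br(P)\le\br(p^*\times P_{X_2})\quad\text{for all }P.
\end{equation}
Its first coordinate is treated as in \eqref{eq:main}. The second takes
three steps: condition (ii) moves all terms to one reference state,
concavity of mutual information merges the conditionals $q_a$ into
$P_{X_2}$, and (ii) is used again to restore the states with weights
$p^*$. In \eqref{eq:main} the conditionals are never merged, and these
three steps are replaced by one identity.

The earlier proof is not long, so the main gain is the loss of its only
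analytic ingredient. The next statement shows that this ingredient is
absent from \eqref{eq:main}, and that no rewriting of a proof through
\eqref{eq:old} can avoid it.

\begin{proposition}\label{prop:abstract}
Let $f_b:\cP(\cX_1)\to[0,\infty)$ and $g_a:\cP(\cX_2)\to[0,\infty)$ be
arbitrary functions satisfying (i) and (ii) of Theorem~\ref{thm:main},
and write $g$ for the common function $g_a$. Define $\br$ by
\eqref{eq:r}, and define $\CI$ and $\CO$ from $\br$ as before. Then
$\CI=\CO$. On the other hand, if $|\cX_1|\ge2$, then \eqref{eq:old} holds
if and only if $g$ is concave.
\end{proposition}
\begin{IEEEproof}
The last paragraph of Section~II and the proof of
Theorem~\ref{thm:main} apply word for word, so $\CI=\CO$. The first
coordinate of \eqref{eq:old} holds by (i). The second is
\[
\sum_aP_{X_1}(a)g(q_a)\le g\Big(\sum_aP_{X_1}(a)q_a\Big).
\]
Since $P_{X_1}$ and the $q_a$ can be chosen freely and $|\cX_1|\ge2$,
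this is equivalent to the concavity of $g$.
\end{IEEEproof}

\begin{remark}
Inequality \eqref{eq:old} shows in addition that time-sharing is
unnecessary for these channels. This is not part of the statement of
Theorem~\ref{thm:main}, and it can be recovered by applying concavity to
the first line of \eqref{eq:main}. For Corollary~\ref{cor:entropy}, the
proof in \cite{WSAL18} is already a direct substitution; there the gain
is only a common argument and fewer inputs to check. We do not revisit
\cite[Theorems~5 and~6]{WSAL18}, which compare the hypotheses with those
of \cite{Shannon} and \cite{CVA}.
\end{remark}

Using (ii) once rather than twice also has a quantitative effect. In
\cite{WAL20}, the failure of (i) and (ii) is measured by
\begin{align*}
\alpha^*&\triangleq\min_p\max_b\,\big(c_b-f_b(p)\big),\\
\beta^*&\triangleq\max_{q}\max_{a,a'}\,|g_a(q)-g_{a'}(q)|,
\end{align*}
and every achievable pair is shown to exceed some point of $\CI$ by at
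most $(\alpha^*,2\beta^*)$ \cite[Lemma~1]{WAL20}. In our argument the
factor~2 does not arise.

\begin{corollary}\label{cor:approx}
For every TWC and every $(R_1,R_2)\in\CO$, there is
$(R_1',R_2')\in\CI$ with $R_1\le R_1'+\alpha^*$ and
$R_2\le R_2'+\beta^*$.
\end{corollary}
\begin{IEEEproof}
Let $p$ attain $\alpha^*$. By \eqref{eq:prod},
$\bv_a(q)\le\br(p\times q)+(\alpha^*,\beta^*)$ for all $a$ and $q$.
Substituting this in \eqref{eq:general} proves the claim for the points
of each rectangle $\cR(P)$. The pairs for which the claim holds form a
closed convex set, since $\CI$ is compact and convex. That set therefore
contains $\CO$.
\end{IEEEproof}

\subsection{Examples}
The first example shows the two proofs producing different points of
$\CI$. In the second, the time-sharing argument succeeds although
domination by a single product input is impossible.

\begin{example}
Let all alphabets be $\{0,1\}$, with $Y_1=X_2$ and $Y_2=X_1X_2$, and let
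$h$ be the binary entropy function. Then $f_0=0$, $f_1(p)=h(p(1))$, and
$g_0(q)=g_1(q)=h(q(1))$. Thus Theorem~\ref{thm:main} applies with $p^*$
uniform, and $\br(p^*\times q)=(q(1),h(q(1)))$.

Let $P$ make $X_1$ uniform and obtain $X_2$ by flipping $X_1$ with
probability $\epsilon$. Then \eqref{eq:main} reads
\[
\big(\tfrac12h(\epsilon),h(\epsilon)\big)\le
\tfrac12\big(\epsilon,h(\epsilon)\big)
+\tfrac12\big(1-\epsilon,h(\epsilon)\big).
\]
The right side is $(\frac12,h(\epsilon))$, so the second rate is matched
exactly. In contrast, \eqref{eq:old} passes to the point $(\frac12,1)$.
\end{example}

\begin{example}
Consider Shannon's push-to-talk channel, whose capacity region is well
known \cite{Shannon,WAL19}. The inputs lie in $\{0,1,2\}$, where $0$
means listening, and the outputs lie in $\{1,2\}$. A user who listens
while the other sends $1$ or $2$ receives that symbol. In every other
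case the user receives a uniformly random output.

Let $u$ be uniform on $\{1,2\}$. We have $c_0=1$, $c_1=c_2=0$,
$g_1=g_2=0$, and $g_0(q)\le1-q(0)$. The last bound holds because the
output is binary and has entropy $1$ when $X_2=0$. Hence, for all $a$
and $q$,
\[
\bv_a(q)\le q(0)\,(1,0)+(1-q(0))\,(0,1).
\]
Since $(1,0)=\br(u\times\delta_0)$ and $(0,1)=\br(\delta_0\times u)$,
Theorem~\ref{thm:general} shows that $\CI$ and $\CO$ both equal the
triangle $R_1,R_2\ge0$, $R_1+R_2\le1$.

Now $P=\frac12(u\times\delta_0)+\frac12(\delta_0\times u)$ has
$\br(P)=(\frac12,\frac12)$, whereas every product input satisfies
\[
\br(p\times q)\le\big(q(0)(1-p(0)),\ p(0)(1-q(0))\big).
\]
The two coordinates on the right have product at most $\frac1{16}$, so no
product input dominates $P$. The four conditions of \cite{WSAL18} all
yield such a dominating input, so this channel satisfies none of them.
\end{example}

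\section{Conclusions}
For finite-alphabet memoryless TWCs, the main tightness theorem of
\cite{WSAL18} follows from the definitions once user~1's input is taken
as a time-sharing variable. No information inequality beyond
non-negativity is involved. The same decomposition gives the other three
conditions of \cite{WSAL18}, replaces $2\beta^*$ by $\beta^*$ in the
approximation lemma of \cite{WAL20}, and recovers the capacity region of
Shannon's push-to-talk channel.

\begin{thebibliography}{9}

\bibitem{Shannon}
C.~E. Shannon, ``Two-way communication channels,'' in \emph{Proc. 4th
Berkeley Symp. Math. Stat. Probab.}, 1961, pp.~611--644.

\bibitem{CVA}
A.~Chaaban, L.~R. Varshney, and M.-S. Alouini, ``The capacity of
injective semi-deterministic two-way channels,'' in \emph{Proc. IEEE Int.
Symp. Inf. Theory}, 2017, pp.~431--435.

\bibitem{Seo}
D.~Seo, A.~Chaaban, L.~R. Varshney, and M.-S. Alouini, ``Classes of
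full-duplex channels with capacity achieved without adaptation,''
arXiv:1908.04327, 2019.

\bibitem{WSAL18}
J.-J. Weng, L.~Song, F.~Alajaji, and T.~Linder, ``Sufficient conditions
for the tightness of Shannon's capacity bounds for two-way channels,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018; arXiv:1801.03163.

\bibitem{WSAL19}
J.-J. Weng, L.~Song, F.~Alajaji, and T.~Linder, ``Capacity of two-way
channels with symmetry properties,'' \emph{IEEE Trans. Inf. Theory},
vol.~65, no.~10, pp.~6290--6313, 2019; arXiv:1807.03422.

\bibitem{WAL20}
J.-J. Weng, F.~Alajaji, and T.~Linder, ``A simple capacity outer bound
for two-way channels and capacity approximation results,''
arXiv:2004.03954, 2020.

\bibitem{WAL19}
J.-J. Weng, F.~Alajaji, and T.~Linder, ``Capacity of generalized
discrete-memoryless push-to-talk two-way channels,'' in \emph{Proc. Can.
Workshop Inf. Theory}, 2019, pp.~1--6; arXiv:1904.01473.

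\end{thebibliography}

\end{document}
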